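\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hspace*{\fill}$\Box$\medskip}

\newcommand{\OPRA}{{\cal OPRA}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\turn}{\mathit{turn}}
\newcommand{\Rot}{\mathsf{Rot}}
\newcommand{\Cons}{\mathit{Cons}}
\newcommand{\Div}{\mathit{Div}}
\newcommand{\rN}{\mathsf{N}}
\newcommand{\rF}{\mathsf{F}}
\newcommand{\rT}{\mathsf{T}}
\newcommand{\rL}{\mathsf{L}}

\begin{document}

\title{Exact Reasoning about Relative Direction:\\
Strong Composition and a Threshold at Treewidth Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rules of Mossakowski and Moratz compute the weak composition of the
oriented point calculus $\OPRA_m$, that is, they decide configurations of three
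oriented points. We compute the exact, set-theoretic composition. For every
granularity $m$, the $\OPRA_m$ relations generate a finite relation algebra with
$24m^2+4m$ base relations. One rule gives the whole composition of two of them,
in the form of at most three cones, with a constant number of arithmetic
operations. As a consequence, consistency of a series-parallel network on $n$
oriented points is decidable with $O(nm^3)$ operations, and with $O(n^5)$
operations, independently of $m$, if all constraints are base relations. This
class of networks is the limit in two senses. Rules in linear integer arithmetic
that decide base relations on a fixed graph for all $m$ exist if and only if the
graph is series-parallel. And for every fixed $m\geq1$, consistency of networks
of base relations is NP-hard at treewidth three.
\end{abstract}

\noindent{\bf Keywords:}\\
Qualitative Spatial Reasoning, Relative Direction, Strong Composition, Treewidth

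\section{Introduction}

A \emph{qualitative calculus} replaces continuous space by finitely many
distinctions \cite{Galton}. Its inferences are recorded in a composition table,
which says what the relations from $A$ to $B$ and from $B$ to $C$ imply about $A$
and $C$. Since larger problems are treated by chaining such inferences, it
matters whether a single inference loses information.

For relative direction, Moratz \cite{Moratz06} introduced the calculus $\OPRA_m$
of oriented points with granularity $m$. Frommberger et al.\ \cite{Frommberger}
computed its table by a long case analysis. Mossakowski and Moratz \cite{MM}
replaced this by two short rules, for complete turns and for triangles. Their
main theorem is that these rules decide whether three oriented points can stand
in three given base relations. One test takes constant time, and listing a
composition takes time $O(m^2)$. They also show that the composition is
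\emph{weak}: the table only bounds the true composition from above. Algebraic
closure does not decide consistency \cite{Frommberger}, and the general
consistency problem is NP-hard \cite{WolterLee} and $\exists\mathbb{R}$-complete
\cite{Lee}.

We strengthen the theorem of \cite{MM} from weak to exact composition, and from
the triangle to every graph on which rules of this kind can exist.
\begin{itemize}
\item For every $m\geq1$, splitting each base relation into at most three parts
gives a calculus $\OPRA^+_m$ with strong composition, and no coarser refinement
has this property. A whole composition of two base relations is computed in
constant time, and listed in time proportional to its size
(Proposition~\ref{minimal}, Theorem~\ref{main}).
\item If the constraint graph has $n$ vertices and is series-parallel (has
treewidth at most two), consistency is decidable in time $O(nm^3)$. If all
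constraints are $\OPRA_m$ base relations, time $O(n^5)$ suffices for every $m$
(Theorem~\ref{sp}).
\item Consistency of base relations on a fixed graph is definable in Presburger
arithmetic, with $m$ as a variable, exactly if the graph is series-parallel
(Theorem~\ref{linear}). The rules of \cite{MM} are such a definition for the
triangle.
\item For every fixed $m\geq1$, consistency of base relations on graphs of
treewidth three is NP-hard (Theorem~\ref{hard}).
\end{itemize}
Time counts arithmetic operations and memory accesses on integers of
$O(\log(mn))$ bits.

The idea of adding the relative orientation of two oriented points to their
relation is not ours. It underlies Dylla's calculi $\OPRA^*_m$
\cite{Dylla,DyllaLee}, whose composition was analyzed by Moratz, Sabellek and
Schneider \cite{MSS}, partly by hand. For $m=1$ our calculus is $\OPRA^*_1$, and
in this case strong composition is known \cite{MLM,MM15}. That work uses affine
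maps of the plane, which do not preserve the relations for $m\geq2$. We deform the
circle of directions instead, adapting the region equivalence of Alur and Dill
\cite{AlurDill}. Variable elimination in networks of width two is classical
\cite{DechterPearl}, but it needs an exact composition. Garg \cite{Garg} studied
drawings of graphs, including series-parallel ones, whose angles are prescribed
exactly. Finally, bounded treewidth is known to give tractability for
$\omega$-categorical calculi and for calculi with the patchwork property
\cite{BD,DJOO}. By Theorem~\ref{hard}, this fails for $\OPRA_m$ unless P $=$ NP.

Section~\ref{sec:algebra} recalls $\OPRA_m$, defines the refinement, and proves
the composition rule correct. Section~\ref{sec:appl} applies the rule to
constraint networks and establishes its limits.

\section{The oriented point algebra and its refinement}\label{sec:algebra}

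\subsection{O-Point Relations and Constraint Networks}

We identify the plane with $\mathbb{C}$ and measure angles in units of $\pi/m$.
Thus angles lie in $\mathbb{R}/2m\mathbb{Z}$, and $m$ is a half-turn. We write
$\ee(x)$ for the unit vector with direction $x$. For an integer $d$ put
\[
I_d=\begin{cases}
\{d/2\}, & \text{if $d$ is even,}\\
{}](d-1)/2,\,(d+1)/2[, & \text{if $d$ is odd.}
\end{cases}
\]
The \emph{sector} $[d]=[d]_m$ is the image of $I_d$ in the circle. It depends only
on $d$ modulo $4m$, and the $4m$ sectors partition the circle. As in \cite{MM},
$\turn_m(i,j,k)$ means that $i+j+k\equiv\varepsilon\pmod{4m}$ for an integer
$\varepsilon$ with $|\varepsilon|\leq(i\bmod2)(j\bmod2)$. Adding intervals shows
that
\begin{equation}\label{sum}
[i]+[j]=\bigcup\,\{[k]\mid\turn_m(i,j,-k)\}.
\end{equation}

An \emph{o-point} $A=(\pp_A,\phi_A)$ consists of a position and an orientation.
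If $\pp_A\neq\pp_B$, let $\varphi_{AB}$ be the direction of $\pp_B-\pp_A$. The
base relations of $\OPRA_m$ are
\begin{align*}
A\,\angle_i^j\,B &\ \text{ iff }\ \pp_A\neq\pp_B,\ \ \varphi_{AB}-\phi_A\in[i],\ \
\varphi_{BA}-\phi_B\in[j],\\
A\,\angle r\,B &\ \text{ iff }\ \pp_A=\pp_B,\ \ \phi_B-\phi_A\in[r].
\end{align*}
General relations are unions of base relations. We write $R^\smile$ for the
converse and $R\circ S$ for the set-theoretic composition. The \emph{weak
composition} is the union of all base relations that meet $R\circ S$. A calculus
has \emph{strong composition} if the two always agree.

A \emph{network} is a finite simple graph whose edges are directed and labeled
with relations. Non-adjacent vertices are unconstrained. The network is
\emph{atomic} if every edge carries a base relation. It is \emph{consistent} if
one can assign o-points to the vertices so that all labels hold.
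\emph{Algebraic closure} gives the non-edges the universal relation, and then
intersects $R_{AC}$ with the weak composition of $R_{AB}$ and $R_{BC}$, for all
$A,B,C$, until nothing changes. An empty label proves inconsistency.

\subsection{A Calculus with Rotation Indices}

The \emph{rotation} and the \emph{displacement} from $A$ to $B$ are
\[
\theta_{AB}=\phi_B-\phi_A,\qquad v_{AB}=\ee(-\phi_A)(\pp_B-\pp_A).
\]
For a given $A$, each pair $(\theta,v)$ is attained by exactly one $B$. Moreover,
\begin{equation}\label{group}
\theta_{AC}=\theta_{AB}+\theta_{BC},\qquad
v_{AC}=v_{AB}+\ee(\theta_{AB})\,v_{BC}.
\end{equation}

The base relations of $\OPRA^+_m$ are the $\angle r$ and the nonempty ones among
\[
A\,\langle i,j,r\rangle\,B\ \text{ iff }\ A\,\angle_i^j\,B\text{ and }\theta_{AB}\in[r].
\]
In both cases $r$ is called the \emph{rotation index}. The angles
$a=\varphi_{AB}-\phi_A$ and $b=\varphi_{BA}-\phi_B$ can be chosen independently,
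and $\theta_{AB}=a+(m-b)$. By (\ref{sum}), $\langle i,j,r\rangle$ is nonempty iff
$\turn_m(i,2m-j,-r)$. So $\angle_i^j$ splits into three parts if $i$ and $j$ are
both odd, and is not split otherwise. This gives $16m^2+2\cdot4m^2+4m=24m^2+4m$
base relations. The converse of $\langle i,j,r\rangle$ is $\langle j,i,-r\rangle$.

Each relation $R$ of $\OPRA^+_m$ depends only on $(\theta,v)$. Its \emph{fiber}
$R(\alpha)$ is the set of all $v$ such that $(\alpha,v)$ satisfies $R$. Let $C_i$
be the cone of nonzero vectors with direction in $[i]$. For $\alpha\in[r]$,
\begin{equation}\label{fiber}
(\angle r)(\alpha)=\{0\},\qquad
\langle i,j,r\rangle(\alpha)=C_i\cap\ee(\alpha)\,C_{j+2m},
\end{equation}
and for $\alpha\notin[r]$ these fibers are empty.

We use two relations repeatedly. The relation $\rF=\angle_0^{2m}$ says that $B$ is
straight ahead of $A$ and has the same orientation. Hence
$\rT=\rF\circ\rF^\smile$ says that $\theta_{AB}=0$ and that $v_{AB}$ is real, so
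that $A$ and $B$ define the same oriented line.

\begin{proposition}\label{minimal}
Every base relation of $\OPRA^+_m$ is a Boolean combination of compositions of
$\OPRA_m$ base relations. Hence every refinement of $\OPRA_m$ with strong
composition refines $\OPRA^+_m$.
\end{proposition}

\begin{proof}
Let $r$ be odd. For $\theta\in[r]$, the vectors $1$ and $\ee(\theta)$ span the
plane. By (\ref{group}), $\rT\circ\angle r\circ\rT$ is therefore the relation
$\theta_{AB}\in[r]$, with arbitrary displacement. Its intersection with
$\angle_i^j$ is $\langle i,j,r\rangle$. At most one part of $\angle_i^j$ has an
even rotation index, and it remains when the other parts are removed.
\end{proof}

\subsection{A geometric rule for exact composition}

The first ingredient is a group of deformations of the circle. An
\emph{$m$-warp} is an orientation-preserving homeomorphism of the circle of
directions that commutes with the rotation by $\pi/m$. Every $m$-warp is a
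$1$-warp. Two tuples of directions $(x_1,\dots,x_N)$ and $(y_1,\dots,y_N)$ are
\emph{$m$-similar} if, for all $a,b$, the differences $x_a-x_b$ and $y_a-y_b$ lie
in the same sector of granularity $m$. The next statement is a circular form of
the region equivalence of \cite{AlurDill}.

\begin{proposition}\label{warp}
Two tuples are $m$-similar iff some $m$-warp maps the first to the second. Every
$N$-tuple is $m$-similar to a tuple of multiples of $1/N$.
\end{proposition}

\begin{proof}
An $m$-warp $h$ maps $y+k$ to $h(y)+k$ for all integers $k$ and preserves the
cyclic order. So it maps $y+[i]$ onto $h(y)+[i]$, and it preserves the sector of
every difference.

Conversely, let the tuples be $m$-similar. Rotations are $m$-warps, so assume
$x_1=y_1=0$, and take representatives in $[0,2m[$. Comparison with the first
entry shows that $x_a$ and $y_a$ have the same integer part $k_a$, and that their
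fractional parts vanish together. The sector of $x_a-x_b$ has index
$2(k_a-k_b)+\eta$, where $\eta\in\{-1,0,1\}$ is the sign of the difference of the
fractional parts. These three indices are distinct modulo $4m$. Hence the
fractional parts are ordered in the same way in both tuples. Choose an increasing
bijection $g$ of $[0,1]$ that matches them, and put $h(k+t)=k+g(t)$ for integers
$k$ and $0\leq t<1$.

For the last claim, rotate so that $x_1=0$, and let $g$ map the distinct nonzero
fractional parts, in order, to $1/N,2/N,\dots$
\end{proof}

A warp is not in general induced by a map of the plane, but it can be carried out
on any one triangle. Call a pair of points $(a',b')$ an \emph{$h$-copy} of
$(a,b)$ if either $a=b$ and $a'=b'$, or both pairs consist of distinct points and
$h$ maps the direction of $b-a$ to that of $b'-a'$. For a $1$-warp $h$, this is
unaffected by reversing both pairs.

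\begin{proposition}\label{triangle}
Let $h$ be a $1$-warp and let $(a',c')$ be an $h$-copy of $(a,c)$. For every point
$b$ there is a point $b'$ such that $(a',b')$ and $(b',c')$ are $h$-copies of
$(a,b)$ and $(b,c)$.
\end{proposition}

\begin{proof}
If $b=a$, take $b'=a'$. If $b=c$, take $b'=c'$. Otherwise let $x$ and $y$ be the
directions of $b-a$ and $c-b$. Then $c-a$ lies in the set
$\{\lambda\ee(x)+\mu\ee(y)\mid\lambda,\mu>0\}$. This set is the open ray with
direction $x$ if $y=x$, the line $\mathbb{R}\ee(x)$ if $y=x+m$, and otherwise the
open wedge over the shorter arc between $x$ and $y$. As $h$ commutes with the
half-turn, the same case applies to $h(x)$ and $h(y)$. In the last case, $h$ maps
the shorter arc onto the shorter arc. So in all cases
$c'-a'=\lambda\ee(h(x))+\mu\ee(h(y))$ for some $\lambda,\mu>0$. Take
$b'=a'+\lambda\ee(h(x))$.
\end{proof}

By (\ref{group}), composing relations amounts to adding fibers.
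Algorithm~\ref{alg} does this for at most three pairs of rotations. The single
rule covers both coinciding and distinct positions.

\begin{algorithm}
\caption{Exact composition in $\OPRA^+_m$}\label{alg}
\smallskip
\noindent Input: base relations $\rho$ and $\sigma$ with rotation indices $r$ and $q$.

\noindent For each integer $\varepsilon$ with $|\varepsilon|\leq(r\bmod2)(q\bmod2)$, put
\[
p=r+q+\varepsilon,\qquad
\alpha=\frac r2+\frac\varepsilon4,\qquad
\beta=\frac q2+\frac\varepsilon4,\qquad
K=\rho(\alpha)+\ee(\alpha)\,\sigma(\beta),
\]
and select the base relations $\tau$ with rotation index $p$ and
$\tau(p/2)\cap K\neq\emptyset$.
\smallskip
\end{algorithm}

\begin{theorem}\label{main}
For every $m\geq1$, the set-theoretic composition $\rho\circ\sigma$ is the union
of the base relations selected by Algorithm~\ref{alg}. In particular,
$\OPRA^+_m$ has strong composition, and it is the relation algebra generated by
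the $\OPRA_m$ relations. The pairs $(p,K)$ can be computed in constant time, and
the selected relations can be listed in time proportional to their number.
\end{theorem}

\begin{proof}
We use the following observation twice.
\begin{itemize}
\item[$(*)$] Let $A,B,C$ be o-points and $h$ an $m$-warp. Let $A',C'$ have
orientations $h(\phi_A),h(\phi_C)$, and let $(\pp_{A'},\pp_{C'})$ be an $h$-copy
of $(\pp_A,\pp_C)$. Then there is a $B'$ with orientation $h(\phi_B)$ such that
$A',B',C'$ stand pairwise in the same base relations as $A,B,C$.
\end{itemize}
Indeed, Proposition~\ref{triangle} provides $\pp_{B'}$. The base relation of a
pair $X,Y$ is determined by whether the positions coincide and by the sectors of
the differences among $\phi_X$, $\phi_Y$ and, if defined, $\varphi_{XY}$. These
data are preserved by Proposition~\ref{warp}.

\emph{A base relation $\tau$ that meets $\rho\circ\sigma$ is contained in it.}
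Suppose $A\,\rho\,B\,\sigma\,C$ and $A\,\tau\,C$, and let $A'\,\tau\,C'$. The
tuples $(\phi_A,\phi_C,\varphi_{AC})$ and $(\phi_{A'},\phi_{C'},\varphi_{A'C'})$
are $m$-similar, since $\tau$ fixes the sectors of all three differences. (If the
positions coincide, omit the last entries.) Some $m$-warp maps the first tuple to
the second, and $(*)$ gives $B'$ with $A'\,\rho\,B'\,\sigma\,C'$.

\emph{A selected $\tau$ meets $\rho\circ\sigma$.}
Let $v=v_1+\ee(\alpha)v_2\in\tau(p/2)$ with $v_1\in\rho(\alpha)$ and
$v_2\in\sigma(\beta)$. Note that $\alpha+\beta=p/2$. The o-points $A=(0,0)$,
$B=(v_1,\alpha)$ and $C=(v,p/2)$ satisfy $A\,\rho\,B\,\sigma\,C$ and
$A\,\tau\,C$.

\emph{A $\tau$ that meets $\rho\circ\sigma$ is selected.}
Suppose $A\,\rho\,B\,\sigma\,C$ and $A\,\tau\,C$. By (\ref{sum}) and
(\ref{group}), the rotation index of $\tau$ is $p=r+q+\varepsilon$ for one of the
listed $\varepsilon$. We have $\alpha\in[r]$, $\beta\in[q]$ and
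$\alpha+\beta\in[p]$. So $(\phi_A,\phi_B,\phi_C)$ is $m$-similar to
$(0,\alpha,\alpha+\beta)$, and some $m$-warp $h$ maps the former to the latter.
Choose any $h$-copy of $(\pp_A,\pp_C)$ and apply $(*)$. This gives $A',B',C'$
with $\theta_{A'B'}=\alpha$ and $\theta_{B'C'}=\beta$, in the same base relations
as $A,B,C$. By (\ref{group}), $v_{A'C'}\in\tau(p/2)\cap K$.

These three claims prove the formula for $\rho\circ\sigma$. Together with
Proposition~\ref{minimal}, they identify the generated relation algebra.

\emph{Run time.}
By (\ref{fiber}), each summand of $K$ is $\{0\}$, an open ray, or an open wedge of
angle at most $\pi$, and its bounding directions are multiples of $1/4$. For
convex sets, the sum of the relative interiors is the relative interior of the
sum. So $K$ is the relative interior of the convex cone generated by at most six
directions, namely the bounding rays and bisectors of the summands. Sorting them
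and comparing the gaps with $m$ determines $K$. It is $\{0\}$, a ray, a line, an
open wedge or the plane, and its bounding directions are again multiples of
$1/4$. The fibers $\tau(p/2)$ with rotation index $p$ are $\{0\}$, the rays with
directions in $\mathbb{Z}\cup(p/2+\mathbb{Z})$, and the open wedges between
consecutive rays. The nonzero fibers meeting $K$ form at most two cyclic
intervals, which can be traversed with constant time per element.
\end{proof}

A base relation of $\OPRA_m$ has at most three parts. So nine calls of the
algorithm give the exact composition of two $\OPRA_m$ base relations. Dropping
the rotation indices gives the weak composition of \cite{MM}, with each entry
produced a bounded number of times. The time is proportional to the size of the
output, which is $O(m)$, in place of $O(m^2)$.

As an example, take the pair $\angle_0^0$, $\angle_1^{2m}$ used in \cite{MM} to
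show that composition is weak. Here $r=2m$ and $q=1$. The algorithm returns
$p=2m+1$ and the wedge $K$ over $]m+\frac12,2m[$. Of the three parts of
$\angle_{4m-1}^{4m-1}$, exactly the one with rotation index $2m+1$ lies in the
composition.

\section{Applications to constraint networks}\label{sec:appl}

A \emph{tree decomposition} of a graph is a tree of vertex sets, called bags,
such that every edge lies in a bag and the bags containing any given vertex form
a nonempty subtree. The graph has \emph{treewidth} at most $w$ if bags of size at
most $w+1$ suffice. We call a graph \emph{series-parallel} if it has no $K_4$
minor, or equivalently if it has treewidth at most two. Trees, cycles and
outerplanar graphs are examples. A series-parallel graph on $n$ vertices has at
most $2n$ edges. It also has an \emph{elimination order}: one can repeatedly
delete a vertex of degree at most two, first joining its neighbors if there are
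two. The order and the added edges can be found in linear time \cite{WC}.

\subsection{Series-parallel networks}

The table of $\OPRA_m$ is not enough even for a cycle.

\begin{proposition}\label{cycle}
For every $m\geq2$ there is an inconsistent atomic network on a $4$-cycle that is
not refuted by algebraic closure in $\OPRA_m$.
\end{proposition}

\begin{proof}
Place $A,B,C,D$ at $0$, $1$, $1+\lambda\ee(1)$, $\lambda\ee(1)$, all with
orientation $0$. Choose $\lambda>0$ so that neither diagonal has an integer
direction. Label all six pairs with their $\OPRA_m$ base relations. The labels of
the diagonals have odd indices, so they survive small perturbations. Now change
the label of $AD$ from $\angle_2^{2m+2}$ to $\angle_2^{2m+3}$. It forces
$\theta_{AD}\in\,]-1,0[$, while the other three sides force equal orientations.
So the cycle formed by the sides is inconsistent.

However, every triangle is consistent. The triangles $ABC$ and $BCD$ are
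unchanged. For $ABD$, turn $D$ slightly clockwise. For $ACD$, turn $D$ and $C$
together slightly clockwise about $\pp_D$. Hence the six labels are algebraically
closed, and closure applied to the cycle never removes them.
\end{proof}

To obtain bounds that do not depend on $m$, we separate angles from positions.
Let $\Theta$ be an atomic $\OPRA_m$ network. Its \emph{angle variables} are the
$\phi_A$ and one variable $x_{AB}$ for each edge $A\,\angle_i^j\,B$. Its
\emph{sector constraints} are
\[
\begin{array}{ll}
x_{AB}-\phi_A\in[i]\ \text{ and }\ x_{AB}-\phi_B\in[j+2m]
 & \text{for each edge }A\,\angle_i^j\,B,\\[2pt]
\phi_B-\phi_A\in[r] & \text{for each edge }A\,\angle r\,B.
\end{array}
\]
An assignment of the angle variables is \emph{drawable} if there are positions
such that each edge of the first kind has distinct ends and direction $x_{AB}$,
and each edge of the second kind has coinciding ends. Thus $\Theta$ is consistent
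iff some drawable assignment satisfies the sector constraints. Drawability
depends on the graph and the kinds of its edges, but not on the indices or on $m$.

\begin{proposition}\label{draw}
On a series-parallel graph, an assignment that is $1$-similar to a drawable one is
drawable.
\end{proposition}

\begin{proof}
By Proposition~\ref{warp}, a $1$-warp $h$ maps the drawable assignment to the
other one. Fix a drawing of the former, and add to the graph the edges created by
an elimination order. Place the vertices anew in reverse order, so that every
edge between placed vertices is an $h$-copy of its old position. Each vertex has
at most two neighbors that were placed before it. With at most one, there is no
obstacle. If there are two, they are adjacent, and Proposition~\ref{triangle}
applies.
\end{proof}

\begin{proposition}\label{compress}
Let $\Theta$ be an atomic $\OPRA_m$ network on a connected series-parallel graph
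with $n\geq2$ vertices. In time $O(n\log n)$ one can either detect that $\Theta$
is inconsistent, or compute an atomic $\OPRA_{m'}$ network on the same graph,
with $m'\leq18n^2$, that is consistent iff $\Theta$ is.
\end{proposition}

\begin{proof}
Let $x_1,\dots,x_N$ be the angle variables, so $N\leq3n$. If $m\leq2N^2$, keep
$\Theta$. Assume $m>2N^2$. Since consistency is invariant under rotations, we only
consider assignments with $x_1=0$.

The sector constraints have the form $x_a-x_b\in[i]$, and they connect all the
variables. Propagating along a spanning tree, choose integers $0\leq\nu_a<2m$ with
$\nu_1=0$ such that $\nu_a-\nu_b\equiv\lfloor i/2\rfloor\pmod{2m}$ for the
constraints of the tree. Write each constraint as
\begin{equation}\label{old}
x_a-x_b\in[\,d+2(\nu_a-\nu_b)\,]_m,\qquad -2m<d\leq2m.
\end{equation}
On the tree, $d\in\{0,1\}$. So every solution has the form $x_a=\nu_a+\xi_a$ with
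$\xi_1=0$ and $|\xi_a|<N$. For such $\xi$, each difference $\xi_a-\xi_b$ lies in
some $I_c$ with $|c|<4N\leq2m$, and (\ref{old}) holds iff $c=d$. If some
constraint has $|d|\geq4N$, report inconsistency.

Otherwise consider the set of all integers $\nu_a+km$ with $k\in\mathbb{Z}$. It
has period $m$ and at most $N$ gaps between consecutive elements per period.
Keeping $0$ fixed, shorten every gap longer than $2N$ to length $2N$. This sends
$\nu_a+km$ to $\nu'_a+km'$ for some integers $\nu'_a$ and $m'\leq2N^2$. Since
$m>2N^2$, some gap was shortened, so $m'\geq2N$. Replace each constraint
(\ref{old}) by
\begin{equation}\label{new}
x_a-x_b\in[\,d+2(\nu'_a-\nu'_b)\,]_{m'}.
\end{equation}
Each index of a label occurs in exactly one sector constraint. So these are the
sector constraints of an atomic $\OPRA_{m'}$ network $\Theta'$ with the same graph
and the same kinds of edges.

As before, every solution of (\ref{new}) has the form $\nu'+\xi$ with $\xi_1=0$
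and $|\xi_a|<N$. Since $|c|,|d|<4N\leq2m'$, a constraint (\ref{new}) holds iff
$c=d$. Hence the two systems are solved by the same vectors $\xi$.

For all $a,b,k$, the numbers $\nu_a-\nu_b-km$ and $\nu'_a-\nu'_b-km'$ are sums of
corresponding gaps, taken with the same sign. So they are either equal, or have
the same sign and absolute values at least $2N$. Their signs therefore still
agree after adding $\xi_a-\xi_b$. This says that $\nu+\xi$ in units of $\pi/m$ and
$\nu'+\xi$ in units of $\pi/m'$ are $1$-similar. By Proposition~\ref{draw}, both
or neither are drawable. The only step that takes more than linear time is
sorting the $\nu_a$ modulo $m$.
\end{proof}

\begin{theorem}\label{sp}
Let $\Theta$ be a network on a series-parallel graph with $n$ vertices.
\begin{enumerate}
\item If the labels are arbitrary relations of $\OPRA_m$ or $\OPRA^+_m$, then
algebraic closure in $\OPRA^+_m$ decides the consistency of $\Theta$, and
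consistency can be decided in time $O(nm^3)$.
\item If the labels are base relations of $\OPRA_m$, with $m$ given in binary,
then consistency can be decided in time $O(n^5)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Follow an elimination order, and reject as soon as a label is empty. A vertex of
degree at most one is just deleted, since a nonempty relation relates every
o-point to some o-point, in both directions. Before deleting a vertex $B$ with
neighbors $A$ and $C$, replace $R_{AC}$ by $R_{AC}\cap(R_{AB}\circ R_{BC})$, where
an absent label is universal. By Theorem~\ref{main}, this is again a relation of
$\OPRA^+_m$. The solutions of the new network are exactly the restrictions of
those of the old one, so the procedure is correct. By induction, the labels of
the algebraic closure are contained in those computed here. So algebraic closure
also rejects every inconsistent $\Theta$.

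Store relations as bit tables of size $O(m^2)$. Suppose that $R$ and $S$ use $k_R$
and $k_S$ different rotation indices. We claim that $R\circ S$ can be computed in
time
\begin{equation}\label{cost}
O(m^2+k_Rk_S\,m).
\end{equation}
Fix $r,q,\varepsilon$, and hence $p,\alpha,\beta$, as in Algorithm~\ref{alg}. The
union of the cones $K$, over all base relations in $R$ and $S$ with these indices,
is $K_1+K_2$, where $K_1=R(\alpha)$ and $K_2=\ee(\alpha)S(\beta)$. Cut the plane
into $O(m)$ cells: the origin, the rays at multiples of $1/4$, and the open wedges
between them. The sets $K_1$, $K_2$, $K_1+K_2$ and $\tau(p/2)$ are unions of
cells. It suffices to find the cells of $K_1+K_2$ in time $O(m)$.

The origin belongs to $K_1+K_2$ iff $K_1$ meets $-K_2$. For each other cell, take
one direction $z$ in it. Whether $\ee(z)$ is a sum of vectors from $K_1$ and $K_2$
on the line $\mathbb{R}\ee(z)$ is read off from three cells of each set. It is a
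sum of vectors off this line iff one set contains $\ee(z-a)$ and the other
contains $\ee(z+b)$, for some $a,b>0$ with $a+b<m$. To test this we only need the
infima of the possible $a$ and $b$. Cyclic scans of $K_1$ and $K_2$ in both
directions give these for all $z$ together. This proves (\ref{cost}). As
$k_R,k_S\leq4m$, the first statement follows.

For the second, treat the components separately, and use
Proposition~\ref{compress} to make $m=O(n^2)$. By induction, each label arising in
the elimination is contained in the composition of the input labels along a walk,
where the walks for all current edges together use no input edge twice. Such a
walk has at most $2n$ edges, and each input label confines the rotation to an arc
of length at most $2$. So each label uses $O(n)$ rotation indices. By
(\ref{cost}), each of the $n$ steps takes time $O(n^4)$.
\end{proof}

Applied to the inner vertices of a path, the same procedure computes the exact
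composition of $n$ relations in time $O(nm^3)$.

\subsection{The reach of linear rules}

The rules of \cite{MM} use addition, comparison, parity, logical connectives and
quantifiers. They reduce modulo $4m$ only sums of boundedly many indices, which
amounts to a finite case distinction. So they are formulas of \emph{Presburger
arithmetic}, the first-order theory of addition and order on the integers, with
$m$ as a variable. We now determine all graphs for which such rules exist.

Encode a base relation of $\OPRA_m$ by a bit for its kind and by its indices in
$\{0,\dots,4m-1\}$, padded with $0$. For a graph $G$ with a fixed direction on
each edge, let $\Cons(G)$ be the set of tuples, consisting of $m$ and one base
relation per edge, that describe consistent networks.

\begin{theorem}\label{linear}
$\Cons(G)$ is definable in Presburger arithmetic iff $G$ is series-parallel. In
that case, for fixed $G$, membership is decidable with $O(\log m)$ bit operations.
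\end{theorem}

\begin{proof}
Let $G$ be series-parallel. By a finite case distinction, fix the kinds of the
edges, and let $N$ be the number of angle variables. Passing to an $m$-similar
assignment preserves the sector constraints and, by Proposition~\ref{draw},
drawability. By Proposition~\ref{warp}, it therefore suffices to consider angles
$X_a/N$ with integers $0\leq X_a<2mN$.

A constraint $x_a-x_b\in[i]$ with $0\leq i<6m$ then says that, for some
$k\in\{-2,-1,0,1\}$, the number $2(X_a-X_b)-N(i+4mk)$ is zero if $i$ is even, and
is less than $N$ in absolute value if $i$ is odd. This condition is linear, since
$N$ is a constant. The $1$-similarity class of the assignment is determined by
comparing each $X_a-X_b$ with $0$ and $\pm mN$. There are finitely many classes.
By Proposition~\ref{draw}, drawability is a fixed disjunction of them that does
not depend on $m$. Quantifying over the $X_a$ defines $\Cons(G)$. Quantifier
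elimination turns the definition into a fixed Boolean combination of linear
inequalities and congruences with constant moduli, which gives the time bound.

Conversely, let $G$ have a $K_4$ minor, and suppose that $\Cons(G)$ is definable.
Take four disjoint subtrees of $G$ that are pairwise joined by an edge. Label the
subtrees with the identity $\angle0$, keep the labels of six joining edges free,
and quantify existentially over all other labels. This defines $\Cons(K_4)$, up to
reversing edges, which is a definable operation.

For an integer $x$, the relation $E_x=\angle_{2x}^{2x+2m}$ says that the rotation
is $0$ and the displacement has direction $x$. Let $m$ be divisible by $4$, let
$0<a<m/4$ be an integer, and impose
\[
A\,E_0\,B,\qquad A\,E_{m/4}\,D,\qquad B\,E_{m/2}\,D,\qquad
A\,E_{m/2}\,C,\qquad C\,E_{-a}\,B.
\]
Up to translation, rotation and scaling, there is one solution. All orientations
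are $0$, and the positions of $A,B,C,D$ have coordinates $(0,0)$, $(1,0)$,
$(0,\tan(\pi a/m))$ and $(1,1)$. So $\varphi_{CD}=m\,f(a/m)$, where
\[
f(u)=\tfrac1\pi\arctan(1-\tan\pi u).
\]
Let $s(m,a)$ be the unique index $s$ for which $C\,\angle_s^j\,D$ can be added
consistently for some $j$. The function $s$ is definable, and
\begin{equation}\label{approx}
|s(m,a)-2m\,f(a/m)|<1.
\end{equation}

By the theorem of Ginsburg and Spanier \cite{GS}, a definable subset of
$\mathbb{N}^3$ is a finite union of sets
$w_0+\mathbb{N}w_1+\dots+\mathbb{N}w_l$. Apply this to the graph of $s$. In each
of these sets, the rational span of $w_1,\dots,w_l$ contains no vector $(0,0,t)$
with $t\neq0$, since a multiple of it would be the difference of two points of
the graph. So there are finitely many affine functions
$\lambda m+\mu a+\kappa$ such that $s$ agrees with one of them at each point.

Fix a rational $u\in\,]0,\frac14[$. Infinitely many pairs $(m,a)$ with $a/m=u$ use
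the same affine function. Dividing (\ref{approx}) by $m$ and passing to the limit
gives $2f(u)=\lambda+\mu u$. One pair $(\lambda,\mu)$ occurs for infinitely many
$u$. Since $f$ is analytic on a neighborhood of $[0,\frac14]$, it is affine on
this interval. But $f'(0)=-\frac12$ and $f'(\frac14)=-2$, a contradiction.
\end{proof}

\subsection{Networks of treewidth three}

Encoding arithmetic by incidences and directions is a standard source of
hardness; see \cite{WolterLee,Lee} for direction calculi. Here we have to do it
with four o-points per bag. We use only strict linear inequalities and one kind of
choice, which allows the same construction for all $m$, including $m=1$.

Besides $\rF$ and $\rT$, we use the compositions
\[
\rN=\underbrace{\angle1\circ\dots\circ\angle1}_{m},\qquad
\Rot=\rN\circ\rN\circ\rN,\qquad
\rL=\rT\circ\rN\circ\rT.
\]
Both $\rN$ and $\Rot$ keep the position. The rotation is in $]0,m[$ for $\rN$, and
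arbitrary for $\Rot$. The relation $\rL$ says that the rotation is in $]0,m[$,
with arbitrary displacement.

A constraint between $A$ and $B$ that is a composition of base relations is
expressed by a path with fresh inner vertices. Appending $\angle0$ if necessary
avoids multiple edges. If $A$ and $B$ share a bag, the path is covered by further
bags consisting of $A$, $B$ and two consecutive inner vertices. So we may use such
constraints freely in atomic networks of treewidth three.

Say that a ternary relation on the reals has a \emph{gadget} if there is an atomic
network with three distinguished vertices that satisfies two conditions. First,
it has a tree decomposition with bags of size at most four, one of which contains
the three vertices. Second, when these vertices are placed on the real axis with
orientation $0$, the placement extends to a solution iff the relation holds for
their coordinates.

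\begin{proposition}\label{gadgets}
Fix $m\geq1$. The following relations have gadgets.
\begin{enumerate}
\item $Z\in\{P,Q\}$, with constant size.
\item $M>(1-\lambda)P+\lambda Q$ and $M<(1-\lambda)P+\lambda Q$, for every dyadic
$\lambda\in\,]0,1[$ with $k$ binary digits. These gadgets are constructible in
time $O(k)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first relation, add one o-point $X$ and the constraints
\[
P\,(\rN\circ\rT\circ\Rot)\,X,\quad Z\,(\rN\circ\rT\circ\Rot)\,X,\quad
X\,(\rT\circ\Rot)\,Z,\quad X\,(\rT\circ\Rot)\,Q.
\]
The first two say that $X$ is off the axis, or has the position of both $P$ and
$Z$. The last two say that the line of $X$ passes through $Z$ and $Q$. If $X$ is
on the axis, then $Z=P$. If it is off the axis, its line meets the axis at most
once, so $Z=Q$. Conversely, for $Z=P$ take $X=P$, and for $Z=Q$ take $X$
vertically above $Q$ and pointing upward. The bag is $\{P,Q,Z,X\}$.

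Next consider $2M>P+Q$. Add o-points $P',Q',W,Y,H_1,H_2$ and the constraints
\begin{gather*}
P\,\rN\,P',\qquad Q\,\rN\,Q',\qquad M\,(\rN\circ\rF)\,W,\\
P'\,(\rF^\smile\!\circ\Rot)\,Y,\qquad Q'\,(\rF^\smile\!\circ\Rot)\,Y,\qquad
W\,(\rF^\smile\!\circ\Rot)\,Y,\\
P'\,\Rot\,H_1,\qquad Q'\,\Rot\,H_2,\qquad
H_1\,(\rF\circ\Rot)\,W,\qquad H_2\,(\rF\circ\Rot)\,W,\\
H_1\,\rL\,Q',\qquad H_2\,\rL\,P'.
\end{gather*}
The bags $\{P,Q,M,P'\}$, $\{P',Q,M,Q'\}$ and $\{P',Q',M,W\}$ form a path. To the
last one attach $\{P',Q',W,X\}$ for each $X\in\{Y,H_1,H_2\}$.

By the first three lines, $W$ is above the axis and points away from $M$. The
point $Y$ is on the line of $W$, and it is below the axis because it is behind
$P'$. So their positions have coordinates
\[
\pp_W=(M+cy_1,\ y_1),\qquad \pp_Y=(M-cy_2,\ -y_2),\qquad
c\in\mathbb{R},\quad y_1,y_2>0.
\]
The o-points $P'$ and $Q'$ lie at $P$ and $Q$ and point away from $Y$. The
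o-points $H_1$ and $H_2$ lie at $P$ and $Q$ and point toward $W$. Conversely,
every choice of $c,y_1,y_2$ satisfies the first three lines in this way.

Put $a=M-P$ and $b=Q-M$. The orientations of $P',Q',H_1,H_2$ lie in $]0,m[$, and
their cotangents are
\[
c-\frac a{y_2},\qquad c+\frac b{y_2},\qquad c+\frac a{y_1},\qquad c-\frac b{y_1},
\]
respectively. The cotangent decreases on this range. So the last line of
constraints is equivalent to
\[
\frac a{y_1}>\frac b{y_2}\qquad\text{and}\qquad\frac a{y_2}>\frac b{y_1}.
\]
Adding these gives $a>b$. If $a>b$, both hold with $y_1=y_2$. Hence the gadget
defines $a>b$, that is, $2M>P+Q$. Reversing the two $\rL$-constraints reverses
both inequalities and defines $2M<P+Q$. This settles $\lambda=\frac12$.

If $\lambda$ has $k\geq2$ digits, write $2\lambda=d+\lambda'$, where $d\in\{0,1\}$
and $\lambda'\in\,]0,1[$ has $k-1$ digits. Let $E$ be $P$ if $d=0$, and $Q$ if
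$d=1$. Then
\[
M>(1-\lambda)P+\lambda Q\quad\text{iff}\quad
\exists Z\,.\ Z>(1-\lambda')P+\lambda'Q\ \wedge\ 2M>Z+E.
\]
Add the constraint $P\,\rT\,Z$, which puts $Z$ on the axis with orientation $0$,
and attach the gadgets for the two conjuncts to the bag $\{P,Q,M,Z\}$. The
opposite inequality is treated in the same way.
\end{proof}

\begin{theorem}\label{hard}
For every fixed $m\geq1$, deciding the consistency of atomic $\OPRA_m$ networks of
treewidth at most three is NP-hard, even if a tree decomposition is given.
\end{theorem}

\begin{proof}
We reduce from \textsc{Subset Product}, which is NP-complete
\cite[problem SP14]{GJ}: given integers $a_1,\dots,a_n,b\geq2$ in binary, is $b$
the product of a subfamily of the $a_i$?

Put $\delta=1/(2b(n+1))$. For each $c\in\{a_1,\dots,a_n,b\}$, compute dyadic
numbers in $]0,1[$, with $O(\log(c/\delta))$ digits, such that
\[
\frac{1-\delta/2}{c}\leq\lambda_c<\frac1c<\mu_c\leq\frac{1+\delta/2}{c}.
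\]
Let $\Div_c(O,U,V)$ be the condition
\[
(1-\lambda_c)O+\lambda_cU\ <\ V\ <\ (1-\mu_c)O+\mu_cU.
\]
For $O=0$, it holds whenever $U>0$ and $V=U/c$. Conversely, for $O=0$ it implies
$U,V>0$ and $|\ln(V/U)+\ln c|<\delta$.

Take variables $O,U_0,\dots,U_n,V_1,\dots,V_n$. Join $O$ to each of the others by
$\rT$. Up to a rigid motion, all of them then lie on the real axis with
orientation $0$, and $O=0$. Using Proposition~\ref{gadgets}, impose
\[
\Div_{a_i}(O,U_{i-1},V_i)\ \text{ and }\ U_i\in\{U_{i-1},V_i\}\quad(1\leq i\leq n),
\qquad \Div_b(O,U_0,U_n).
\]
The bags $\{O,U_0,U_{i-1},U_i\}$ form a path. Attach $\{O,U_{i-1},U_i,V_i\}$ to
the $i$-th of them. The three variables of each condition lie in a common bag, to
which we attach its gadgets. The network and this decomposition are constructed
in polynomial time.

Suppose $\prod_{i\in S}a_i=b$. Put $U_0=1$ and $V_i=U_{i-1}/a_i$, and let
$U_i=V_i$ for $i\in S$ and $U_i=U_{i-1}$ otherwise. All conditions hold.

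Conversely, given a solution, let $S=\{i\mid U_i=V_i\}$ and
$a=\prod_{i\in S}a_i$. Then $\ln(U_n/U_0)$ differs from $-\ln a$ by at most
$n\delta$, and from $-\ln b$ by less than $\delta$. So $|\ln(a/b)|<1/(2b)$. A
positive integer $a\neq b$ would give $|\ln(a/b)|\geq\ln(1+1/b)\geq1/(2b)$. Hence
$a=b$.
\end{proof}

\section{Summary and Conclusion}

The only information that $\OPRA_m$ lacks for an exact composition is the sector
of the relative orientation. Once it is added, composition is strong at every
granularity and is computed by adding at most three pairs of cones. This decides
series-parallel networks, in linear time for fixed $m$ and, for base relations,
with a number of arithmetic operations that is independent of $m$.

The series-parallel graphs are exactly those on which linear rules, such as the
turn and triangle rules, can decide consistency for all $m$. At treewidth three
the problem is NP-hard for each fixed $m$. We have not determined whether it lies
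in NP for bounded treewidth, nor whether the bound $O(n^5)$ can be made nearly
linear.

\end{document}
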